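# An exact condition for avoiding spiral down in finite joint demand estimation and control problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a firm that repeatedly fills in its censored sales records and applies the control that is optimal for the completed data. There are finitely many controls and demand states, and the demand distribution is unrestricted. Call the problem *self-certifying* if the distribution of the observations under each control determines whether that control is optimal. On such a problem every uncensoring rule settles on optimal controls in finite time, however biased its imputations. The rule need only leave earlier imputations unrevised and give each state a fixed fraction of its true frequency. This holds along every demand sequence whose frequencies converge, and regret is bounded under i.i.d. demand.

On every other nondegenerate problem, no policy at all is eventually optimal, or has $o(\log T)$ regret, for all distributions. Revision cannot be allowed in general. We construct a self-certifying problem on which the maximum entropy rule of Maglaras and Eren has linear regret from suitable initial data, whereas a sequential version of their rule always succeeds. Finally, consider partitioned seat allocation on a network with lost-sales indicators and a local product on every leg. This problem is self-certifying for all fares and capacities exactly when the network matrix is totally unimodular.

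**Keywords:** Revenue management, censored demand, spiral down, imputation, maximum entropy, passive learning.

## 1. Introduction

A revenue management system usually alternates between two steps. A forecaster converts sales records into demand records, and an optimizer treats the result as the true demand distribution. The chosen control then determines what the next sales record will hide. Errors can therefore sustain themselves, which is known as the spiral down effect; see Cooper et al. (2006).

Maglaras and Eren (2015) proposed to complete the records so that the forecast has maximum entropy (**ME**). They established convergence for Littlewood's two-class problem, with some randomization around the protection level. They also suggested that the approach should serve other forecasting and optimization loops, pricing among them. Their suggestion raises two questions. For which problems can uncensoring, with no experimentation, lead to optimal controls? And which property of an uncensoring rule makes this happen? This paper gives an exact answer to the first question for finite problems, and identifies a class of rules that succeed whenever any policy does.

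**Background on reallocation rules:** A censored record says that demand lies in some set, such as $\{51,52,\dots\}$. An uncensoring rule distributes one unit of mass over that set, and the forecast is the average of these allocations. The ME rule recomputes all of them in every period. A simpler rule allocates each record once, when it arrives, and never returns to it. We call such a rule *non-revising*. Its mistakes stay in the data permanently, and it need not estimate the hidden part of the distribution consistently.

**Proposed solution:** We call a problem *self-certifying* if two demand distributions that generate the same observations under a control always agree on whether that control is optimal. The main contribution of the paper is the following dichotomy (Theorems 1 and 2).

- On a self-certifying problem, every non-revising rule settles on optimal controls in finite time, provided that it gives each state a fixed fraction of its true frequency. The imputations may otherwise be adversarial. Demand need only have convergent frequencies, so it may be ergodic, periodic or deterministic.
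- On any other problem satisfying a nondegeneracy assumption, no policy is eventually optimal for every i.i.d. demand distribution. At least logarithmic regret is unavoidable.

The intuition for the first statement is as follows. The optimizer changes its control only when the forecast is close to a tie. On a self-certifying problem, the revenue differences among tied controls are visible under each of them. Near a tie, the new imputations therefore move these differences just as uncensored data would. The bias in old records decides which tie is reached next, but the tie is always resolved in favor of a better control.

Revising old records destroys this mechanism. Theorem 3 gives a self-certifying problem on which the ME rule cycles forever from suitable initial data. Freezing its earlier allocations repairs the rule on every self-certifying problem.

We also apply the condition to particular models. For partitioned network allocations with lost-sales indicators and local products, it reduces to total unimodularity. For posted pricing with three or more prices it fails, even if demand at adjacent prices is observed. When every censored record has a best-case completion, the condition yields $O(\sqrt T)$ regret on arbitrary demand sequences for a randomly perturbed forecast.

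**Literature survey:** Most positive results for censored demand pair a particular model with a particular method. Besides Maglaras and Eren (2015), examples are the gradient method of Huh and Rusmevichientong (2009), the Kaplan–Meier policy of Huh et al. (2011), and the biased sample averages of Han et al. (2026). Lugosi et al. (2024) treat the newsvendor with arbitrary demand sequences, and Kumar and Mouchtaki (2026) analyze offline censored data. Besbes and Muharremoglu (2013) showed that a lost-sales indicator separates bounded from logarithmic regret in the discrete newsvendor problem. Theorem 2 gives such a separation for general finite problems.

Conditions like ours are classical. Incomplete learning goes back to Rothschild (1974) and Borkar and Varaiya (1979). Distributions that cannot be distinguished under the optimal control drive the regret bounds of Agrawal et al. (1989) and Graves and Lai (1997). Our necessity proof is a simple case of their change of measure.

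The closest work is Slivkins et al. (2025), who characterize the success of greedy algorithms by a closely related condition called self-identifiability. Their algorithms fit a correctly specified stochastic model to feedback that includes the reward. What is new here is that, on the full simplex of distributions, the condition makes model fitting unnecessary. Biased imputations suffice, with no stochastic model of demand and no observation of the reward.

Our observation model is that of finite partial monitoring. Lemma 2 gives a strong form of the local observability of Bartók et al. (2014). The monotonicity in Proposition 1 is akin to the improvement principle for fictitious play (Monderer and Sela, 1997), and the cycle in Theorem 3 is in the spirit of Shapley (1964).

## 2. Finite control problems with censored observations

### 2.1 The static problem under full information

There is a finite set $\Omega$ of demand states and a finite set $\mathcal A$ of controls. Control $a$ earns a known revenue $r_a(\omega)$ in state $\omega$. A state may list the demands for many products, or the preferences of a sequence of customers. For $p\in\mathbb R_+^\Omega$ let

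$$B(p)=\arg\max_{a\in\mathcal A}\ r_a\cdot p .$$

For a distribution $\pi$, the loss of control $a$ is $\Delta_\pi(a)=\max_b (r_b-r_a)\cdot\pi$. We write $\rho=\max_{a,b,\omega}|r_a(\omega)-r_b(\omega)|$. A distribution is *positive* if it has full support.

### 2.2 The repeated problem with unknown demand

Each control $a$ has a partition $\mathcal O_a$ of $\Omega$ into blocks. In period $k$ the firm chooses $a^k$, the state $\omega^k$ occurs, and the firm observes the block $O^k\in\mathcal O_{a^k}$ that contains $\omega^k$. It does not observe the uncensored counts

$$E^k(\omega)=\#\{j\le k:\omega^j=\omega\}.$$

A *policy* is any possibly randomized way of choosing $a^k$ from past observations. When the states are i.i.d. with distribution $\pi$, its regret is

$$R_T(\pi)=\mathbf E\sum_{k\le T}\Delta_\pi(a^k).$$

Write $p\sim_a q$ if the distributions $p$ and $q$ give the same probability to every block of $\mathcal O_a$. The problem is **self-certifying** if, for all $a,p,q$,

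$$a\in B(p)\ \text{ and }\ p\sim_a q\quad\Longrightarrow\quad a\in B(q). \tag{1}$$

This can be checked with one linear program for each pair of controls. A **trap** is a triple $(a,p,q)$ with $B(p)=\{a\}$, $p\sim_a q$ and $a\notin B(q)$.

For example, take Littlewood's problem with ample low-fare demand, high-fare demand $D$, and protection level $L$. Expected revenue is concave in $L$, so the optimality of $L$ depends only on $\mathbf P(D\ge L)$ and $\mathbf P(D>L)$. The problem is therefore self-certifying if the firm sees its sales and whether any demand was lost. If it sees only its sales, the point masses at $L$ and $L+1$ form a trap for any $L$ below capacity. This is why Maglaras and Eren randomize.

The following nondegeneracy assumption is used only in Theorem 2.

**Assumption 1:** Every control that is optimal for some distribution is the unique optimum for some distribution.

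If the vectors $r_a$ are distinct, one can enforce it by deleting the controls that are never uniquely optimal. The optimal revenue is unchanged, because the optimum is unique on a dense set of distributions.

**Problem formulation:** Determine the problems, and the uncensoring rules, for which myopic optimization gives $a^k\in B(\pi)$ for all large $k$ whenever $E^k/k\to\pi$.

## 3. Proposed policy based on non-revising uncensoring

After $k$ periods, an *uncensoring rule* selects probability vectors $z^{1,k},\dots,z^{k,k}$, with $z^{j,k}$ supported on $O^j$. The completed counts are

$$P^k=\sum_{j\le k}z^{j,k},$$

and the forecast is $P^k/k$. The controls in a *warm-up* of $k_0\ge1$ periods are arbitrary. After that the firm is myopic:

$$a^{k+1}\in B(P^k)\qquad\text{for all }k\ge k_0, \tag{2}$$

with ties broken arbitrarily. We use two properties of a rule.

- It is **non-revising** if $z^{j,k}=z^j$ does not depend on $k$.
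- It is **$\delta$-diffuse** if $P^k\ge\delta E^k$ coordinatewise for all $k$. It is *diffuse* if this holds for some $\delta>0$.

The firm can guarantee the second property without knowing $E^k$. For instance, it can give every state of the observed block a mass of at least $\delta$. Conditioning a fixed positive prior on the block does this, however wrong the prior is.

The **ME rule** chooses all of $z^{1,k},\dots,z^{k,k}$ to maximize the entropy of $P^k/k$. This is the program (8)–(12) in the working paper version of Maglaras and Eren, written for general blocks. We propose to optimize only the newest allocation.

**Algorithm 1: Sequential maximum entropy control**

1. Set $P^0=0$ and choose any $a^1$.
2. In period $k$, apply $a^k$ and observe $O^k$.
3. Let $z^k$ be the probability vector on $O^k$ that maximizes the entropy of $(P^{k-1}+z^k)/k$. Set $P^k=P^{k-1}+z^k$.
4. Choose $a^{k+1}\in B(P^k)$ and return to step 2.

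Step 3 pours one unit of mass onto the states of $O^k$ with the smallest counts. It has no parameters and does not use the revenues.

**Lemma 1** *The ME rule and the rule in Algorithm 1 are both $1/|\Omega|$-diffuse.*

Proofs that do not appear in the text are given in Appendix B.

## 4. Convergence analysis

Throughout §§4.1–4.3 the problem is self-certifying.

### 4.1 Preliminaries

The first step is that tied controls observe their own revenue differences.

**Lemma 2** *Let $q\in\mathbb R_+^\Omega$ be nonzero and let $a,b,c\in B(q)$. Then $r_a-r_b$ is constant on $O\cap\operatorname{supp}q$ for every block $O\in\mathcal O_c$.*

Fix a distribution $\pi$ and a number $K>1$. Consider a continuous, coordinatewise nondecreasing map $P:[1/K,1]\to\mathbb R_+^\Omega$ with $\|P(t)\|_1=t$. We call it a **limit path** if it has the following property. Whenever $s<t$ and $q\in\mathbb R_+^\Omega$ satisfy

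$$\operatorname{supp}P(t)\subseteq\operatorname{supp}q\qquad\text{and}\qquad B(P(u))\subseteq B(q)\ \text{ for }s<u<t,$$

we have

$$(r_a-r_b)\cdot\big(P(t)-P(s)\big)=(t-s)\,(r_a-r_b)\cdot\pi\qquad\text{for all }a,b\in B(q). \tag{3}$$

**Lemma 3** *Consider runs of (2) indexed by $n$, each with its own demand sequence and non-revising $\delta$-diffuse rule. Suppose that $k_n\to\infty$, that the warm-up of run $n$ has length at most $k_n/K$, and that*

$$\max_{k_n/K\le j\le k_n}\|E^j/j-\pi\|_1\to0 .$$

*Then a subsequence of the paths $t\mapsto P^{\lfloor k_nt\rfloor}/k_n$ converges uniformly on $[1/K,1]$ to a limit path.*

### 4.2 Analysis of the limit paths

Limit paths are far from unique, because the imputations are arbitrary. Nevertheless, the true revenue of the worst control in $B(P(t))$ never decreases. Moreover, the path cannot keep the same suboptimal controls for longer than a fixed multiple of the elapsed time. These two facts give the next result.

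**Proposition 1** *Suppose that $B(\pi)\ne\mathcal A$. Let $\gamma$ be the smallest positive value of $(r_b-r_a)\cdot\pi$, and let*

$$K=2(1+\rho/\gamma)^{|\mathcal A|}.$$

*Then every limit path satisfies $B(P(1))\subseteq B(\pi)$.*

### 4.3 Proof of convergence

**Theorem 1** *Let the problem be self-certifying. For every distribution $\pi$ and every $\delta>0$ there are $\eta>0$ and $K>1$ with the following property. Take any demand sequence, any non-revising $\delta$-diffuse rule, any controls satisfying (2), and any $k\ge\max\{Kk_0,1/\eta\}$. Then*

$$\max_{k/K\le j\le k}\|E^j/j-\pi\|_1\le\eta\quad\Longrightarrow\quad B(P^k)\subseteq B(\pi).$$

**Proof:** There is nothing to prove if $B(\pi)=\mathcal A$. Otherwise take $K$ from Proposition 1, and suppose that the statement fails for $\eta=1/n$ for every $n$. This gives runs and times $k_n\ge n$ that satisfy the hypotheses of Lemma 3, each with a control in $B(P^{k_n})\setminus B(\pi)$.

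Pass to a subsequence along which this control is a fixed $a$ and the scaled paths converge to a limit path $P$. The inequalities expressing the optimality of $a$ pass to the limit, so $a\in B(P(1))$. This contradicts Proposition 1. $\square$

**Corollary 1** *Fix a self-certifying problem, a non-revising diffuse rule and a warm-up.*

*(a) If $E^k/k\to\pi$, then $a^k\in B(\pi)$ for all large $k$.*

*(b) For i.i.d. demand with any distribution $\pi$, the probability that $a^k\notin B(\pi)$ decays exponentially in $k$. In particular, $\sup_TR_T(\pi)<\infty$.*

*(c) For each $\epsilon>0$, we have $R_T(\pi)=O(\sqrt T)$ uniformly over distributions with $\min_\omega\pi(\omega)\ge\epsilon$.*

Diffuseness cannot simply be dropped. Let $\Omega=\{1,2,3\}$, with

$$r_a=(1,-1,-1),\qquad r_b=0,\qquad r_c=(-1,-1,1).$$

Control $a$ reveals whether $\omega=1$, control $c$ reveals whether $\omega=3$, and $b$ reveals $\omega$. The problem is self-certifying, since $a$ is optimal exactly when $p(1)\ge1/2$, and $c$ exactly when $p(3)\ge1/2$. Start with $a$, never impute state 2, and break ties against $b$. Then $b$ is never used, although it is the unique optimum for uniform demand.

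### 4.4 Necessity of the condition

**Proposition 2** *If the problem has a trap, then it has a trap $(a,p,q)$ with $p$ and $q$ positive. For such a trap and every policy:*

*(a) If the event "$a^k=a$ for all large $k$" has positive probability under $p$, then it has positive probability under $q$.*

*(b) $R_T(p)+R_T(q)\ge c_0\log T$ for all large $T$, where $c_0>0$ does not depend on the policy.*

**Theorem 2** *Under Assumption 1, the following are equivalent.*

1. *The problem is self-certifying.*
2. *For every non-revising diffuse rule, all controls satisfying (2) are eventually in $B(\pi)$ whenever $E^k/k\to\pi$.*
3. *Algorithm 1 has bounded regret for every $\pi$.*
4. *Some policy is almost surely eventually optimal under i.i.d. demand, for every positive $\pi$.*
5. *Some policy has $R_T(\pi)=o(\log T)$ for every positive $\pi$.*

**Proof:** Corollary 1 and Lemma 1 show that 1 implies 2 and 3. The strong law of large numbers shows that 2 implies 4, and clearly 3 implies 5. By Proposition 2, each of 4 and 5 excludes traps.

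It remains to produce a trap when (1) fails, say at $(a,p,q)$. Assumption 1 gives a distribution $p^\circ$ with $B(p^\circ)=\{a\}$. For small $\epsilon>0$, the triple

$$\big(a,\ (1-\epsilon)p+\epsilon p^\circ,\ (1-\epsilon)q+\epsilon p^\circ\big)$$

is a trap. $\square$

## 5. Extensions

### 5.1 Revising past allocations

By Lemma 1, the only hypothesis of Theorem 1 that the ME rule violates is that it revises. This is enough to make it fail.

**Theorem 3** *There are a self-certifying problem with nine controls, a positive distribution $\pi$ and a constant $c_1>0$ with the following property. For every $\epsilon_0>0$ there is a deterministic warm-up such that, under i.i.d. demand $\pi$ and with probability at least $1-\epsilon_0$, the myopic ME policy uses suboptimal controls in at least $c_1k$ of the first $k$ periods, for all $k\ge k_0$.*

In the construction, new records displace mass left by old records onto rare states. The forecast of those states then rises, even when the current control observes them exactly and finds them rare. The policy is driven through three suboptimal controls in turn, and each visit leaves more mass to displace. The example is not a Littlewood problem, so it does not conflict with the theorem of Maglaras and Eren.

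### 5.2 Network allocation and pricing

Let $M\in\{0,1\}^{m\times n}$ be a leg–product incidence matrix with no zero column. Assume that every leg has a local product, so that $M$ contains the identity matrix. Given capacities $C\in\mathbb Z_+^m$, a control is a partitioned allocation $x\in\mathbb Z_+^n$ with $Mx\le C$.

The state is a demand vector $D\in\{0,\dots,\bar D\}^n$, where $\bar D>\max_iC_i$. Its coordinates may be arbitrarily dependent. With positive fares $f_j$, the revenue is $\sum_jf_j\min(x_j,D_j)$. For each product the firm observes $\min(D_j,x_j+1)$, that is, its sales and whether demand was lost.

**Proposition 3** *If $M$ is totally unimodular, this problem is self-certifying for all fares and capacities. Otherwise it has a trap for some fares and capacities.*

Theorem 1 therefore covers partitioned allocations on a single leg with any number of classes, and hotel stays over consecutive nights. It also covers a hub whose itineraries use at most one inbound and one outbound leg. In contrast, three legs with a connecting product for each pair can make unending experimentation necessary.

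Posted pricing falls on the other side of the dichotomy. Let $f_1<f_2<f_3$ be the three lowest prices, all positive, and choose $s$ with $f_1/f_3<s<f_1/f_2$. Willingness to pay equals $f_1$ with probability $1-s$. Otherwise it equals $f_2$ under $p$, and $f_3$ under $q$. Then $(f_1,p,q)$ is a trap. It remains a trap if posting $f_1$ also reveals demand at $f_2$, so a local measurement of price sensitivity does not remove it.

### 5.3 Arbitrary demand sequences

We now drop the requirement that frequencies converge. Say that the problem has *best cases* if every block $O\in\mathcal O_a$ contains a state $\bar\omega$ such that

$$(r_b-r_a)(\bar\omega)\ge(r_b-r_a)(\omega)\qquad\text{for all }b\in\mathcal A,\ \omega\in O. \tag{4}$$

In the network model, $\bar\omega$ sets demand to $\bar D$ for each product that lost sales. In Littlewood's problem it puts all censored mass above capacity, which is the limit of the ME rule as the assumed support grows.

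Fix a best case for each block, and let $P^k$ count the best cases $\bar\omega^1,\dots,\bar\omega^k$ of the observed blocks. Fix a tie-breaking order, and let $\beta(P)$ be the first control in $B(P)$. For a horizon $T$, the *perturbed best-case policy* chooses

$$a^k=\beta(P^{k-1}+\theta^k),$$

where the $\theta^k$ are independent and uniform on $[\Lambda\sqrt T,(\Lambda+1)\sqrt T]^\Omega$. The use of a random perturbation is due to Hannan (1957); see also Kalai and Vempala (2005).

**Theorem 4** *Suppose that the problem has best cases.*

*(a) If it is self-certifying, there are $\Lambda$ and $C_1$, depending only on the problem, such that for every $T$ and every fixed demand sequence the perturbed best-case policy satisfies*

$$\max_b\ \mathbf E\sum_{k\le T}\big(r_b(\omega^k)-r_{a^k}(\omega^k)\big)\le C_1\sqrt T .$$

*(b) If it has a trap $(a,p,q)$, then this policy has $R_T(p)=\Omega(T)$ for every fixed $\Lambda\ge0$.*

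## 6. Concluding remarks

For nondegenerate finite problems, whether spiral down can be avoided without unending experimentation is decided by condition (1). When it can, every diffuse non-revising rule avoids it, including sequential ME. Refitting the ME distribution to all past records does not have this guarantee.

The results have limits. The constant $K$ is exponential in the number of controls and $\eta$ comes from a compactness argument, so we do not claim that all rules are fast. The revenue functions are assumed to be correctly specified. The demand distribution is unrestricted, and side information such as independence or moment bounds may remove traps. We also do not know whether the original, revising ME rule converges on all totally unimodular networks.

## A. Two published results

**Hoffman (1952).** For every real matrix $G$ there is a constant $H$ such that every vector $y$ is within $\ell_\infty$ distance $H\|(Gy)^+\|_\infty$ of the cone $\{y':Gy'\le0\}$.

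**Conformal decomposition (Graver, 1975; Onn, 2010, Ch. 3).** Let $G$ be totally unimodular, and let $y$ be an integer vector with $Gy=0$. Then $y$ is a sum of vectors $g$ with entries in $\{0,\pm1\}$ and $Gg=0$, such that every nonzero $g_j$ has the sign of $y_j$.

## B. Proofs

We use the following fact repeatedly. Moving a little mass from a state to one with a strictly smaller count increases entropy. Hence an entropy-maximizing allocation of a record charges only the states of its block whose resulting count is smallest.

**Proof of Lemma 1:** Fix $\omega$ and $k$, and put $h=P^k(\omega)$. At least $E^k(\omega)$ of the observed blocks contain $\omega$.

Under the ME rule, these records charge only states whose count is at most $h$. Such states hold a total mass of at most $|\Omega|h$.

Under Algorithm 1, consider $\sum_{\omega'}\min\{P^j(\omega'),h\}$. This sum is nondecreasing in $j$ and at most $|\Omega|h$. If $j\le k$ and $\omega\in O^j$, then $z^j$ charges only states with $P^j(\omega')\le P^j(\omega)\le h$, so the sum rises by one in period $j$.

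In both cases $E^k(\omega)\le|\Omega|h$. $\square$

**Proof of Lemma 2:** Normalize $q$ to be a distribution. Take $\omega,\omega'\in O\cap\operatorname{supp}q$, and let $d$ be the difference of the corresponding unit vectors. For small $\epsilon>0$, both $q+\epsilon d$ and $q-\epsilon d$ are distributions, and both are $\sim_c$-equivalent to $q$. By (1), $c$ is optimal for both. Since $(r_c-r_a)\cdot q=0$, this forces $(r_c-r_a)\cdot d=0$. Likewise $(r_c-r_b)\cdot d=0$, and so $(r_a-r_b)\cdot d=0$. $\square$

**Proof of Lemma 3:** The rules are non-revising, so each increment $P^j-P^{j-1}=z^j$ is a probability vector. The linear interpolations of the scaled paths are therefore nondecreasing and 1-Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a continuous nondecreasing $P$ with $\|P(t)\|_1=t$.

Let $s,t,q,a,b$ be as in (3). Put $h=r_a-r_b$ and $S=\operatorname{supp}q$, and fix $[s',t']\subset(s,t)$. On this compact interval, the controls outside $B(q)$ are suboptimal for $P(u)$ by a positive margin. For large $n$, therefore, $a^j\in B(q)$ whenever $\lfloor k_ns'\rfloor<j\le\lfloor k_nt'\rfloor$.

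For these periods, Lemma 2 shows that $h$ is constant on $O^j\cap S$. Hence

$$|h\cdot z^j-h(\omega^j)|\le2\rho\,\big(z^j(\Omega\setminus S)+\mathbf 1\{\omega^j\notin S\}\big).$$

By diffuseness, the right sides sum to at most

$$2\rho(1+1/\delta)\,P^{\lfloor k_nt\rfloor}(\Omega\setminus S).$$

This is $o(k_n)$, because $P(t)$ vanishes outside $S$. The sum of $h(\omega^j)$ over the same periods is $k_n(t'-s')\,h\cdot\pi+o(k_n)$, by the hypothesis on $E^j$. Dividing by $k_n$ gives (3) for $s'$ and $t'$. Now let $s'\downarrow s$ and $t'\uparrow t$. $\square$

**Proof of Proposition 1:** For $t\in(1/K,1]$, let $W(t)$ be the set of controls in $B(P(t))$ with the smallest value of $r_a\cdot\pi$. Call this number the *value* of $W(t)$.

*Step 1: Local behavior.* By continuity, $B(P(s))\subseteq B(P(t))$ for all $s$ near $t$. For $s$ slightly below $t$, apply (3) with $q=P(t)$. It gives

$$(r_a-r_b)\cdot P(s)=-(t-s)(r_a-r_b)\cdot\pi\qquad\text{for }a,b\in B(P(t)).$$

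Consequently,

$$B(P(s))=W(s)=W(t)\qquad\text{for all }s\text{ slightly below }t. \tag{5}$$

Write $W\preceq W'$ if $W'$ has a strictly larger value than $W$, or if $W'\subseteq W$. This is a partial order on the nonempty sets of controls having a common value. For $s$ slightly above $t$, the inclusion $B(P(s))\subseteq B(P(t))$ gives $W(t)\preceq W(s)$.

*Step 2: Monotonicity.* Fix $t_0$. Let $t_1$ be the supremum of the $t$ such that $W(t_0)\preceq W(u)$ for all $u\in[t_0,t]$. By (5), $W(t_0)\preceq W(t_1)$. The last sentence of Step 1 then forces $t_1=1$. Thus $W(\cdot)$ is nondecreasing.

Each change of $W$ discards a control that never returns. So $(1/K,1]$ splits into at most $|\mathcal A|$ intervals on which $W$ is constant.

*Step 3: Duration.* Take such an interval, with endpoints $t_-<t_+$, and suppose that its set $W$ is suboptimal for $\pi$. Fix $t\in(t_-,t_+)$ and $a\in W$. By (5), continuity and monotonicity, there is $s<t$ with

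$$B(P(s))=W\qquad\text{and}\qquad\operatorname{supp}P(s)=\operatorname{supp}P(t).$$

Along the ray $P(s)+\lambda\pi$, $\lambda\ge0$, the members of $W$ stay tied and are eventually overtaken. Let $q$ be the first point of the ray at which some $b\notin W$ ties with them. Then

$$W\cup\{b\}\subseteq B(q),\qquad\operatorname{supp}P(t)\subseteq\operatorname{supp}q,\qquad(r_b-r_a)\cdot\pi\ge\gamma .$$

Take any $u\in(t_-,t]$. By (5), we can apply (3) with this $q$ on a short interval ending at $u$. The continuous function $(r_b-r_a)\cdot P(\cdot)$ therefore has left derivative $(r_b-r_a)\cdot\pi$ throughout $(t_-,t]$, and so is affine there. Since $a\in B(P(t))$,

$$0\ge(r_b-r_a)\cdot P(t)\ge-\rho\,t_-+\gamma(t-t_-).$$

Letting $t\uparrow t_+$ gives $t_+\le(1+\rho/\gamma)t_-$.

*Step 4: Conclusion.* If $W(1)$ were suboptimal, then by Step 2 so would be every $W(t)$. Step 3 would then give $1\le(1+\rho/\gamma)^{|\mathcal A|}/K=1/2$. Hence the worst controls in $B(P(1))$ are optimal for $\pi$. $\square$

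**Proof of Corollary 1:** Part (a) is immediate from Theorem 1. For (b), Hoeffding's inequality shows that the frequency hypothesis of Theorem 1 fails at time $k$ with probability at most

$$2|\Omega|k\exp\!\big(-2\eta^2k/(K|\Omega|^2)\big).$$

For (c), take $\pi_0$ in the compact set $\{\pi:\min\pi\ge\epsilon\}$, and let $\eta$ be its constant from Theorem 1. Choose a neighborhood of $\pi_0$ in which $\|\pi-\pi_0\|_1\le\eta/2$ and $B(\pi)\subseteq B(\pi_0)$. Finitely many such neighborhoods cover the set, so it suffices to treat one.

Let $N$ be the total number of periods with $a^j\notin B(\pi_0)$. Theorem 1 at $\pi_0$ and Hoeffding's inequality bound $\mathbf EN$ uniformly over the neighborhood. Since $\pi_0$ is positive, Lemma 2 gives

$$|(r_b-r_a)\cdot(P^k-E^k)|\le2\rho N\qquad\text{for }a,b\in B(\pi_0).$$

If $k\ge k_0$ and $a^{k+1}\in B(\pi_0)$, take $a=a^{k+1}$ and $b\in B(\pi)$. As $(r_b-r_a)\cdot P^k\le0$, we obtain

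$$\Delta_\pi(a^{k+1})\le\rho\|E^k/k-\pi\|_1+2\rho N/k .$$

The other periods cost at most $\rho(k_0+N)$ in total. Summing over $k$ and using $\mathbf E\|E^k/k-\pi\|_1\le\sqrt{|\Omega|/k}$ proves (c). $\square$

**Proof of Proposition 2:** Mixing both $p$ and $q$ with the same small amount of the uniform distribution preserves a trap. So assume that they are positive, and put $\lambda=\min_\omega q(\omega)/p(\omega)\in(0,1)$.

The likelihood ratio of an observed history under $q$ and $p$ is $\prod_jq(O^j)/p(O^j)$. Each factor equals one if $a^j=a$, and is at least $\lambda$ otherwise. Let $N_T$ count the periods up to $T$ with $a^j\ne a$. Then for every real $n\ge0$,

$$\mathbf P_q(N_T\le n)\ge\lambda^n\,\mathbf P_p(N_T\le n).$$

Letting $T\to\infty$ for a suitable fixed $n$ proves (a).

For (b), let $g>0$ be the smaller of $\Delta_q(a)$ and $\min_{b\ne a}\Delta_p(b)$, and take $n=2\mathbf E_pN_T$. Then $R_T(p)\ge gn/2$. Markov's inequality gives $\mathbf P_p(N_T\le n)\ge1/2$, and so $R_T(q)\ge g(T-n)\lambda^n/2$. If $n\ge\log T/(2\log(1/\lambda))$, the first bound proves (b). Otherwise the second bound is at least of order $\sqrt T$. $\square$

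**Proof of Theorem 3:** Indices $l$ are taken modulo 3.

*Step 1: The problem.* The states are $o$ and $o'$, six states $u_l,v_l$, and three disjoint sets $Y_l$ of $N$ further states each. The controls are $a_l,b_l,c_l$. The table gives their losses, meaning negative revenues, under a count vector $P$. In the middle column a state stands for its count. All blocks not listed are singletons.

| Control | Loss | Non-singleton blocks |
|---|---|---|
| $a_l$ | $100v_{l-1}+100u_{l+1}$ | $\{o,v_{l+1}\}\cup Y_{l+1}$ and $\{o',u_{l-1}\}\cup Y_{l-1}$ |
| $b_l$ | $91v_{l-1}+92u_{l+1}+u_l$ | $\{o,o'\}\cup Y_l$ |
| $c_l$ | $92v_{l-1}+90u_{l+1}+v_l$ | $\{o,o'\}\cup Y_{l+1}$ |

The controls $b_l$ and $c_l$ observe all six states that affect losses, so (1) holds for them.

Suppose that $a_l$ is at least as good as $b_l$ and $c_l$. Then $\min(u_l,v_l)\ge8(v_{l-1}+u_{l+1})$. Every control with index $l+1$ loses at least $90v_l$, and every control with index $l-1$ loses at least $90u_l$, so $a_l$ is optimal. The optimality of $a_l$ thus depends only on $u_l,v_l,v_{l-1},u_{l+1}$, all of which it observes. The problem is self-certifying.

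Let $\pi$ put mass $(1-\epsilon)/2$ on each of $o$ and $o'$, and spread $\epsilon$ uniformly over the other states. The true losses of $a_l,b_l,c_l$ are proportional to $200,184,183$, so every $a_l$ is suboptimal. Put $c_1=1/(1500\cdot46^3)$. We choose $N$ and $\epsilon$ in Step 3.

*Step 2: Nominal counts.* Let $\#a$ denote the number of uses of control $a$ up to time $k$, and define

$$X_l=\#b_l+\#c_{l-1}+\tfrac12(\#a_{l-1}+\#a_{l+1}).$$

Note that $X_0+X_1+X_2=k$. The warm-up uses each $a_l$ for $n$ periods, $b_0$ for $3n$ periods and $b_1$ for $15n$ periods. It ends at $k_0=21n$ with $(X_0,X_1,X_2)=(4n,16n,n)$.

Among the non-singleton records, let $m_l$ count those containing $Y_l$, and let $m(\omega)$ count those containing $\omega$. Let $e$ count the singleton records. Consider the quantities

$$m_l-X_l,\qquad m(v_{l+1})-\tfrac12\#a_l,\qquad m(u_{l-1})-\tfrac12\#a_l,\qquad e .$$

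Each has bounded increments, with conditional means at most $\epsilon$ in absolute value. By Azuma's inequality and a union bound, all of them are at most $2\epsilon k$ in absolute value for every $k\ge21n$, with probability tending to one as $n\to\infty$. We work on this event.

*Step 3: The ME forecast.* For $\omega\in\{u_l,v_l\}$ we claim that

$$\min\Big\{\frac{m_l}{N+4},\ \frac{m(\omega)}2\Big\}\le P^k(\omega)\le\frac{m_l}N+e . \tag{6}$$

Let $h$ be the smallest count in $Y_l$, so that $Nh\le m_l+e$. Every non-singleton block containing $\omega$ also contains $Y_l$. If $\omega$ receives mass from such a record, then $P^k(\omega)\le h$. Otherwise $P^k(\omega)\le e$. This proves the upper bound.

The $m_l$ records charge at most $N+4$ states, each with count at most $h$. Hence $h\ge m_l/(N+4)$. If $P^k(\omega)<h$, then the $m(\omega)$ records avoid $Y_l$. They charge at most two states, each with count at most $P^k(\omega)$, so $m(\omega)\le2P^k(\omega)$. This proves the lower bound.

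Now suppose that

$$\min_l\#a_l\ge c_1k. \tag{7}$$

If $N\ge8/c_1$ and $\epsilon\le c_1/8$, then $m(\omega)/2\ge k/N$. In that case (6) gives

$$|NP^k(\omega)-X_l|\le(4/N+2\epsilon+2N\epsilon)k .$$

Choose $N$ large and then $\epsilon$ small, so that the right side is at most $k/300000$. Define the *nominal loss* of a control by substituting $X_l$ for both $u_l$ and $v_l$ in the table. The coefficients of each loss sum to at most 200. Whenever (7) holds, the chosen control therefore has nominal loss within $k/750$ of the minimum.

*Step 4: The cycle.* For a *stage* with index $l$, write $(w,x,y)=(X_{l-1},X_l,X_{l+1})$. The stage starts with

$$w=w_0\ge1,\qquad4w_0\le x\le4w_0+1,\qquad y\le w_0/4,\qquad\min_j\#a_j\ge\frac{w_0}{6\cdot46^3}. \tag{8}$$

It ends when $y\ge4x$ for the first time. The end of the warm-up starts a stage with $l=1$. We show by induction on time that, throughout a stage,

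$$4w\le x\le46w_0\qquad\text{and}\qquad y\ge w-w_0. \tag{9}$$

Suppose that (9) holds and $y<4x$. Then $k=w+x+y\le250w_0$. So (7) holds, and the chosen control has nominal loss within $w/3$ of the minimum. The nominal losses are:

| Index | $a$ | $b$ | $c$ |
|---|---|---|---|
| $l$ | $100(w+y)$ | $91w+92y+x$ | $92w+90y+x$ |
| $l+1$ | $100(x+w)$ | $91x+92w+y$ | $92x+90w+y$ |
| $l-1$ | $100(y+x)$ | $91y+92x+w$ | $92y+90x+w$ |

Every control with index $l-1$ loses at least $66x$ more than $c_l$. The controls $a_{l+1}$ and $c_{l+1}$ lose at least $5x$ and $2w$ more than $b_{l+1}$, respectively. Only the following choices remain.

- If $a_l$ is chosen, comparison with $b_l$ gives $x\ge8w$. Both $w$ and $y$ then rise by $1/2$, which preserves (9).
- If $b_l$ is chosen, comparison with $c_l$ gives $y\le2w/3$, so $w\le3w_0$ by (9). Comparison with $a_l$ gives $x\le9w+8y+w/3\le45w_0$. Then $x$ rises by one, which preserves (9).
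- If $c_l$ is chosen, comparison with $b_l$ gives $y\ge w/3$. If $b_{l+1}$ is chosen, comparison with $c_l$ gives $y\ge x\ge w/3$. In both cases only $y$ rises, by one, which preserves (9).

This proves (9). The stage must end, because $k\le250w_0$ while it lasts. While $y<w_0/3$, only $a_l$ can raise $y$. Since $y$ starts at or below $w_0/4$, the stage uses $a_l$ at least $w_0/6$ times.

At the end of the stage we have $4x\le y\le4x+1$ and $w\le x/4$. These are the first three conditions in (8) for index $l+1$, with new starting value $x\in[4w_0,46w_0]$. The fourth condition also holds. Indeed, each $a_j$ was the stage control in one of the last three stages, and the starting value grows by a factor of at most 46 per stage. Until three stages have been completed, the $n$ uses of $a_j$ in the warm-up suffice.

The stages therefore continue forever, and (7) holds for all $k\ge k_0$. $\square$

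**Proof of Proposition 3:** Suppose that $M$ is totally unimodular, so that $[M\ I]$ is too. Let $F$ be the expected revenue under any distribution. It is a separable concave function of the allocation.

For feasible $x$ and $y$, apply the conformal decomposition to $(y-x,\,M(x-y))$, which lies in the kernel of $[M\ I]$. Let $g^1,\dots,g^s$ be the product coordinates of the summands. Each $x+g^i$ is feasible, because its allocations and its unused capacities lie between those of $x$ and $y$. Concavity in each coordinate gives

$$F(y)-F(x)\le\sum_i\big(F(x+g^i)-F(x)\big),$$

as in Murota et al. (2004). Hence $x$ is optimal if and only if no feasible $y$ with $\|y-x\|_\infty\le1$ is better. The revenue of every such $y$ is a function of the observations $\min(D_j,x_j+1)$. This proves (1).

Now suppose that $M$ is not totally unimodular. Complete a square submatrix whose determinant is not in $\{0,\pm1\}$ by columns of local products. This gives an $m\times m$ column submatrix $G$ with $|\det G|\ge2$. Its inverse is not integral. So there is a local product $i$, necessarily outside $G$, whose column $M_i$ has $G^{-1}M_i$ nonintegral.

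The integer kernel vectors of $M$ supported on $i$ and the columns of $G$ are therefore the integer multiples of a single vector $g$ with $g_i\ge2$. Put

$$x=g^-,\qquad C=Mg^-=Mg^+ .$$

Let each fare equal the number of legs that the product uses, and add $1/2$ to the fare of product $i$. Let $q$ be the point mass at $D=|g|$. Let $p$ be the point mass at the same vector with $D_i$ replaced by 1. Since $x_i=0$, we have $p\sim_xq$.

Allocation $x$ earns $\|C\|_1$ under both distributions. Under $q$, allocation $g^+$ earns more. Under $p$, an allocation that leaves a seat unsold earns at most $\|C\|_1-1/2$. If an allocation sells every seat under $p$, it equals its sales vector $y$, and $y-x$ is an integer multiple of $g$. Since $y_i\in\{0,1\}$ and $g_i\ge2$, that multiple is zero. Thus $B(p)=\{x\}$, and $(x,p,q)$ is a trap. $\square$

**Proof of Theorem 4:** (a) Let $H$ be a common Hoffman constant for the finitely many cones

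$$\{Q\in\mathbb R^\Omega:(r_b-r_a)\cdot Q\le0\ \text{ for all }a\in W,\ b\in\mathcal A\},\qquad W\subseteq\mathcal A .$$

Take $\Lambda>H\rho|\Omega|$. For $P\ge0$, let $W$ be the set of controls $\beta(P+\theta)$ as $\theta$ ranges over the perturbation cube. Each of them is within $\rho|\Omega|\sqrt T$ of optimal at $P+\Lambda\sqrt T\,\mathbf 1$. Hoffman's bound then gives a strictly positive $Q$ with $W\subseteq B(Q)$.

Write $\bar r(P)=\mathbf E_\theta\,r_{\beta(P+\theta)}$. By Lemma 2, $\bar r(P^{k-1})-r_{a^k}$ is constant on $O^k$. Together with (4), this gives for every $b$

$$(r_b-r_{a^k})(\omega^k)\le\big(r_b-\bar r(P^{k-1})\big)(\bar\omega^k)+\big(\bar r(P^{k-1})-r_{a^k}\big)(\omega^k). \tag{10}$$

The last term has conditional mean zero given the past.

To bound the first term, let $\Phi(P)=\mathbf E_\theta\max_ar_a\cdot(P+\theta)$. This function is convex, with subgradient $\bar r(P)$. Shifting one coordinate of $\theta$ by one changes its law by at most $1/\sqrt T$ in total variation. Hence

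$$\Phi(P^k)-\Phi(P^{k-1})\le\bar r(P^k)(\bar\omega^k)\le\bar r(P^{k-1})(\bar\omega^k)+\rho/\sqrt T .$$

We also have

$$\Phi(P^T)-\Phi(0)\ge r_b\cdot P^T-\rho|\Omega|(\Lambda+1)\sqrt T .$$

On every sample path, the first terms on the right of (10) therefore sum to at most $\rho\big(1+|\Omega|(\Lambda+1)\big)\sqrt T$. Taking expectations proves (a).

(b) Choose $b$ with $g=(r_b-r_a)\cdot q>0$. Let $h(\omega)$ be the value of $r_b-r_a$ at the best case of the block of $\mathcal O_a$ containing $\omega$. By $p\sim_aq$ and (4), we have $h\cdot p=h\cdot q\ge g$.

Let $N_T$ count the periods up to $T$ with $a^j\ne a$. For $k<T$,

$$(r_b-r_a)\cdot(P^k+\theta^{k+1})\ge\sum_{j\le k}h(\omega^j)-2\rho N_T-\rho|\Omega|(\Lambda+1)\sqrt T .$$

Under $p$, with probability tending to one, the sum is at least $gT/4$ for all $k\ge T/2$. On that event and for large $T$, either $N_T\ge gT/(16\rho)$, or the right side is positive for all such $k$. In the second case $a$ is not chosen in any period $k+1$ with $T/2\le k<T$. In both cases $N_T=\Omega(T)$. Since $B(p)=\{a\}$, the regret is linear. $\square$

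## References

R. Agrawal, D. Teneketzis, and V. Anantharam. Asymptotically efficient adaptive allocation schemes for controlled i.i.d. processes: Finite parameter space. *IEEE Transactions on Automatic Control*, 34, 1989.

G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: Classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39, 2014.

O. Besbes and A. Muharremoglu. On implications of demand censoring in the newsvendor problem. *Management Science*, 59, 2013.

V. Borkar and P. Varaiya. Adaptive control of Markov chains, I: Finite parameter set. *IEEE Transactions on Automatic Control*, 24, 1979.

W. L. Cooper, T. Homem-de-Mello, and A. J. Kleywegt. Models of the spiral-down effect in revenue management. *Operations Research*, 54, 2006.

J. E. Graver. On the foundations of linear and integer linear programming I. *Mathematical Programming*, 9, 1975.

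T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 35, 1997.

Y. Han, X. Fan, J. Zhang, and Z. Zhou. Towards optimal inventory control under censored demand: A biased sample-average approximation approach. arXiv:2609.39397, 2026.

J. Hannan. Approximation to Bayes risk in repeated play. In *Contributions to the Theory of Games III*. Princeton University Press, 1957.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

W. T. Huh and P. Rusmevichientong. A nonparametric asymptotic analysis of inventory planning with censored demand. *Mathematics of Operations Research*, 34, 2009.

W. T. Huh, R. Levi, P. Rusmevichientong, and J. B. Orlin. Adaptive data-driven inventory control with censored demand based on Kaplan–Meier estimator. *Operations Research*, 59, 2011.

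A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71, 2005.

R. Kumar and O. Mouchtaki. What is the value of censored data? An exact analysis for the data-driven newsvendor. arXiv:2602.16842, 2026.

G. Lugosi, M. G. Markakis, and G. Neu. On the hardness of learning from censored and nonstationary demand. *INFORMS Journal on Optimization*, 6, 2024.

C. Maglaras and S. Eren. A maximum entropy joint demand estimation and capacity control policy. *Production and Operations Management*, 24:438–450, 2015. Working Paper 2010-3, Center for Pricing and Revenue Management, Columbia University.

D. Monderer and A. Sela. Fictitious play and no-cycling conditions. Working paper, 1997.

K. Murota, H. Saito, and R. Weismantel. Optimality criterion for a class of nonlinear integer programs. *Operations Research Letters*, 32, 2004.

S. Onn. *Nonlinear Discrete Optimization*. European Mathematical Society, 2010.

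M. Rothschild. A two-armed bandit theory of market pricing. *Journal of Economic Theory*, 9, 1974.

L. S. Shapley. Some topics in two-person games. In *Advances in Game Theory*. Princeton University Press, 1964.

A. Slivkins, Y. Xu, and S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010, 2025.
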